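# Local Inference Beyond Walk-Summability: A Trichotomy for Finite Libraries of Gaussian Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

This note determines the cost of estimating a mean or variance of a Gauss-Markov random field (GMRF) by inspecting a part of the model whose size does not grow with the field. We consider scalar GMRFs on arbitrary graphs, presented as sums of quadratic factors from a fixed finite library, with the arguments of each factor freely rescaled. Let $\kappa$ bound the conditioning of the normalized information matrix and let $\epsilon$ be the relative error. For large $\kappa$ and small $\epsilon$, the worst-case number of sites that a randomized algorithm must inspect is (i) at most $\kappa^3\epsilon^{-O(1)}$, (ii) $\epsilon^{-\Theta(\log\kappa)}$, or (iii) $\epsilon^{-\Theta(\sqrt\kappa)}$. The case is determined by the null spaces and sparsity patterns of the factors, and the constants depend only on the library. The lower bounds are unconditional. The first class extends beyond the walk-summable models, and its divergent walk-sums are evaluated by extrapolation from convergent ones. The second class admits polynomial approximation schemes but no fully polynomial one.

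## 1 Introduction

A GMRF with one real variable at each site of a finite set $\mathcal S$ is specified in information form by

$$p(x)\propto\exp\{-\tfrac12x'Jx+h'x\},\qquad J\succ0. \tag{1}$$

Its covariance is $P=J^{-1}$ and its mean is $\mu=Ph$. Put $D=\operatorname{diag}(J)$, $\tilde J=D^{-1/2}JD^{-1/2}=I-R$ and $\tilde P=\tilde J^{-1}$. We write $\bar T$ for the entrywise absolute value of a matrix $T$, and $\|T\|$ for its operator norm.

The series $\sum_lR^l$ formally expresses $\tilde P$ as a sum over walks. Johnson [Joh02] called a model *walk-summable* when this sum converges absolutely, and showed that this holds exactly when the spectral radius $\varrho(\bar R)$ is less than one. He proposed estimating variances by partial walk-sums, and suggested inference by simulation of a Markov chain on the sites. The attraction of such methods is that the work per site does not depend on the size of the field. We ask for which models any efficient method of this kind exists.

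A family of graphical models is usually described by the kinds of factor that it may contain.

**Definition 1** *A* library *$\mathcal L$ is a finite set of positive semidefinite quadratic forms, each in at most $k$ real variables. An* $\mathcal L$-model *is a GMRF presented as a sum of* factors,

$$x'Jx=\sum_a x'J_ax,\qquad x'J_ax=Q_a(c_{a1}x_{s_{a1}},c_{a2}x_{s_{a2}},\ldots),\qquad Q_a\in\mathcal L. \tag{2}$$

*The* gains *$c_{ai}$ are arbitrary real numbers. An argument with gain zero is attached to no site, and the other arguments of a factor are attached to distinct sites. The model is* $\kappa$-conditioned *if $J\succeq D/\kappa$.*

Since $J_a\preceq k\operatorname{diag}(J_a)$, we have $\tilde J\preceq kI$. The least valid $\kappa$ is therefore within a factor $k$ of the condition number of $\tilde J$.

Call a form *pairwise* if it is a sum of squares of linear forms in at most two variables each. The library $\{(x+y)^2\}$ generates the pairwise models. These are the GMRFs with $\varrho(\bar R)\le1$, that is, the walk-summable models together with their boundary [Joh02, BCPT05, MJW06].

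We pose the inference problem in the following local form.

**Definition 2** *A* query *at a site $s$ returns $h_s$ and the factors attached to $s$, with their forms, gains and sites. Consider randomized algorithms that know $\mathcal L,\kappa,\epsilon$, are given a site $s$, and must succeed on every $\kappa$-conditioned $\mathcal L$-model of any size.*

*(i) $q_{\rm var}(\kappa,\epsilon)$ is the least number of queries that suffices to estimate $P_{ss}$ within $\epsilon P_{ss}$ with probability at least $2/3$.*

*(ii) $q_{\rm mean}(\kappa,\epsilon)$ is the least number of queries that suffices to output $\hat\mu_s$ so that the outputs at all sites together satisfy $E\|\hat\mu-\mu\|_J^2\le\epsilon^2\|\mu\|_J^2$. Here $\|x\|_J^2=x'Jx$.*

A third quantity measures the failure of absolute convergence without reference to algorithms.

**Definition 3** *A symmetric matrix $T$ is an* $\epsilon$-approximant *if $(1-\epsilon)\tilde P\preceq T\preceq(1+\epsilon)\tilde P$. The* absolute weight *$\bar\omega(\kappa,\epsilon)$ is the supremum, over $\kappa$-conditioned $\mathcal L$-models, of the least value of $\|\bar T\|$ over $\epsilon$-approximants $T$.*

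However walks are selected, regrouped or reweighted to produce $T$, their absolute sum dominates $\bar T$. A lower bound on $\bar\omega$ therefore applies to every such scheme. We show that all three quantities obey the same trichotomy (Theorem 1).

**Earlier work.** Matrix inversion by random walks goes back to Ulam and von Neumann [FL50]. Andoni, Krauthgamer and Pogrow [AKP19] gave efficient local solvers for well-conditioned diagonally dominant systems, and showed that their guarantee cannot extend to all positive semidefinite systems. See [KWY26, CWY26] for later work on diagonally dominant and Laplacian systems. Stahlke [Sta14] identified $\|\bar T\|$ as the cost of sampling paths through a matrix, and Section 4.1 uses a version of his calculus.

At the other extreme, Montanaro and Shao [MS24] proved exponential query lower bounds for functions of general sparse matrices, using the Forrelation problem [AA18]. Our lower bound for the third class adapts that approach to factor models and relative error.

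Non-walk-summable GMRFs have been treated by diagonal loading [JBD09], feedback sites [LCAW12] and path-sums [GCTJ16]. These methods do not give polynomial local bounds. Factor-by-factor preconditioning, which we use in Section 4.3, is due to Boman, Hendrickson and Vavasis [BHV08]. Classification by library follows Schaefer [Sch78] and Cubitt and Montanaro [CM16].

The contributions of this note are the classification, the fully polynomial algorithm for the first class, and the lower bound which shows that an intermediate class exists.

## 2 Characterization of Factor Libraries

This section defines the three classes and states the main result. It then shows that the two harder classes are detected by a factor on three sites.

### 2.1 The Three Types

The *blocks* of a form are its restrictions to the connected components of its graph of nonzero off-diagonal entries.

**Definition 4** *A positive semidefinite form has*

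- type I *if the null space of each block is either zero or spanned by one vector with no zero entry;*
- type II *if it does not have type I, but its null space is the solution set of linear equations in at most two variables each;*
- type III *otherwise.*

*The type of a library is the largest type of its members.*

The null space of a type I form is also defined by equations in at most two variables.

**Theorem 1** *Let $\mathcal L$ be a finite library, and let $F$ be any one of $q_{\rm var}$, $q_{\rm mean}$ and $\bar\omega$. There are positive constants $c,C,\kappa_0,\epsilon_0$, depending only on $\mathcal L$, such that for all $\kappa\ge\kappa_0$ and $0<\epsilon\le\epsilon_0$:*

*(i) if $\mathcal L$ has type I, then $F(\kappa,\epsilon)\le\kappa^3\epsilon^{-C}$;*

*(ii) if $\mathcal L$ has type II, then $\epsilon^{-c\log\kappa}\le F(\kappa,\epsilon)\le\epsilon^{-C\log\kappa}$;*

*(iii) if $\mathcal L$ has type III, then $\epsilon^{-c\sqrt\kappa}\le F(\kappa,\epsilon)\le\epsilon^{-C\sqrt\kappa}$.*

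*The lower bounds hold for models in which each site lies in at most four factors. They hold even if the algorithm knows the graph and may query any site.*

The lower bounds are proved in Section 3 and the upper bounds in Section 4. At a fixed small accuracy, the cost for type II is a polynomial in $\kappa$ whose degree is necessarily of order $\log(1/\epsilon)$. The cost for type III is exponential in $\sqrt\kappa$.

Each type contains familiar factors.

- **Type I** contains all forms in two variables, all positive definite forms, and all forms whose null space consists of the constant vectors. The last include nodal finite elements for scalar diffusion. An example is $(x-y)^2+(x-z)^2+(x-y)(x-z)$. Adding a small positive diagonal to it gives a model that is not walk-summable.
- **Type II** contains a pair of difference measurements with correlated errors, $(x-y)^2+2\eta(x-y)(z-u)+(z-u)^2$ with $0<|\eta|<1$.
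- **Type III** contains the thin-plate factor $(x-2y+z)^2$, and any single measurement of a sum of three or more sites.

### 2.2 Three-Site Factors

For $0\le\eta\le1$ define

$$\Theta_\eta(x,y,z)=(x+y)^2+2\eta(x+y)z+z^2. \tag{3}$$

This form has type I for $\eta=0$, type II for $0<\eta<1$, and type III for $\eta=1$. Every $\{\Theta_\eta\}$-model lies spectrally within a factor $1\pm\eta$ of a pairwise model. Theorem 1 thus shows that no fixed degree of spectral closeness to a walk-summable model guarantees fully polynomial local inference.

**Proposition 1** *Suppose $Q$ does not have type I. After reordering its variables, rescaling some and setting others to zero, $Q$ takes the form*

$$\Theta_\eta(\xi)+(u-\Lambda\xi)'G(u-\Lambda\xi), \tag{4}$$

*where $\xi\in\mathbb R^3$, $0<\eta\le1$, $G\succ0$, and the vector $u$ may be empty. If $Q$ has type III, one may take $\eta=1$.*

*Proof.* Write $Q(x)=\|\sum_ix_iv_i\|^2$, and work in the span of the vectors $v_i$. Suppose $E$ indexes linearly independent vectors. Completing the square in $u=x_E$ leaves the Gram form of the other vectors, projected orthogonally to $\operatorname{span}(v_E)$. It therefore suffices to find $E$ and three further indices with nonzero projections, the first two parallel and the third not orthogonal to them. If all three are parallel, then $\eta=1$.

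Some block has a nonzero null vector with a zero entry. Hence it has a minimal dependent set $B$ that is a proper subset of the block. No vector of this block is zero, so $|B|\ge2$. By connectivity, some $v_l$ with $l\notin B$ has a nonzero projection on $\operatorname{span}(v_B)$.

Fix $j\in B$ and expand this projection in the basis $v_{B\setminus j}$. Choose $i$ with a nonzero coefficient, and put $E=B\setminus\{i,j\}$. The orthogonal complement of $\operatorname{span}(v_E)$ in $\operatorname{span}(v_B)$ is a line. The vectors $v_i,v_j$ project to nonzero vectors on this line, and $v_l$ has a nonzero component along it. This proves the first claim.

Now suppose $Q$ has type III. The orthogonal complement of its null space is $\{(y'v_i)_i\}_y$. Like every subspace, it is spanned by its nonzero vectors of minimal support, so one of these has a support $A$ with $|A|\ge3$. Let $E$ index a basis chosen from $\{v_i:i\notin A\}$. By minimality of $A$, the vectors $y$ orthogonal to $v_E$ form a line. Each $v_i$ with $i\in A$ has a nonzero projection on this line, and any three of them serve. □

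**Lemma 1** *Let $\mathcal L$ contain a form that reduces to (4). Every $\kappa$-conditioned $\{\Theta_\eta\}$-model is a marginal of an $O(\kappa)$-conditioned $\mathcal L$-model. The latter is obtained by replacing each factor with one factor that has some additional private sites.*

*Proof.* Replace each factor $\Theta_\eta(\xi_a)$ by (4), using new variables $u_a$ with zero field. Integrating out the $u_a$ recovers the original model.

The diagonal part of the new form is at most a constant times $\sum_a(\|\xi_a\|^2+\|u_a-\Lambda\xi_a\|^2)$. Because $\Theta_\eta$ has unit diagonal, $\sum_a\|\xi_a\|^2=x'Dx\le\kappa\,x'Jx$. Because $G\succ0$, the remaining sum is at most a constant times the new form. □

Setting $z=0$ in (3) shows that any squared linear form in at most two variables is a single $\Theta_\eta$ factor.

## 3 Subclasses of Hard GMRFs

This section proves the lower bounds. We construct GMRFs that carry a substantial total correlation between two large sets of sites. Signs hidden at those sites then make the correlation hard to detect.

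### 3.1 Hidden Signs

Let $H$ be a matrix of signs with orthogonal columns. Index its rows by $X$ and its columns by $Y$, and put $M=|Y|$. For $f\in\{\pm1\}^X$ and $g\in\{\pm1\}^Y$ define

$$\Phi(f,g)=\frac{f'Hg}{|X|\sqrt M}\in[-1,1]. \tag{5}$$

This is a rectangular version of Forrelation [AA18]. We need only a crude bound, which has a short proof. Define a distribution $\mathcal D$ by drawing $g$ uniformly and then drawing the $f_p$ independently with means $\frac12\sin\big((Hg)_p/\sqrt M\big)$.

**Lemma 2** *(i) Under $\mathcal D$, $E\Phi\ge1/5$ and $|Ef_pg_w|\le1/(2\sqrt M)$ for all $p,w$.*

*(ii) Suppose an algorithm reads at most $q$ entries of $(f,g)$ and outputs $\hat\Phi$ with $E|\hat\Phi-\Phi|\le1/10$ on every input. Then $q\ge M^{1/4}/5$.*

*Proof.* Independence of the entries of $g$ gives

$$Ef_pg_w=\tfrac12H_{pw}\sin(M^{-1/2})\cos^{M-1}(M^{-1/2}).$$

We have $\sin 1\le\sqrt M\sin(M^{-1/2})\le1$ and $\cos^{M-1}(M^{-1/2})\ge1/2$. This proves (i).

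For (ii), clip the output to $[-1,1]$ and let $\mathcal D^-$ be the law of $(f,-g)$. The expected outputs under $\mathcal D$ and $\mathcal D^-$ differ by at least $1/5$. The two laws of the output therefore have total variation distance at least $1/10$.

Fix the algorithm's coins. Each transcript is an event that prescribes $f$ on a set $A$ and $g$ on a set $B$, where $|A|,|B|\le q$. Its probability under $\mathcal D$ is

$$2^{-|B|}\,E\prod_{p\in A}\tfrac12\big(1+\tfrac12f_p\sin(a_p+b_p)\big).$$

Here $b_p$ is the contribution of $g_B$ to $(Hg)_p/\sqrt M$, and $a_p$ is the contribution of the remaining, random, entries. The probability under $\mathcal D^-$ is the same expression with $-b_p$ in place of $b_p$.

Now $|b_p|\le q/\sqrt M$, and $\log(1\pm\frac12\sin t)$ is 1-Lipschitz. The two probabilities are thus within a factor $\exp(2q^2/\sqrt M)$ for every transcript. The total variation distance is at most $2q^2/\sqrt M$, and (ii) follows. □

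### 3.2 Channels

Fix integers $n\ge2$ and $j\ge1$. Put $\alpha=1-1/n$, so that $\alpha^n\ge1/4$.

**Lemma 3** *Let $x_0,x_1,\ldots$ be finitely many layers of sites, and let $\|A_l\|\le1$. The GMRF with form*

$$\|x_0\|^2+\frac1{1-\alpha^2}\sum_{l\ge1}\|x_l-\alpha A_lx_{l-1}\|^2 \tag{6}$$

*is $2n^2$-conditioned. It satisfies $\operatorname{cov}(x_l)\preceq I$ and $\operatorname{cov}(x_l,x_0)=\alpha^lA_l\cdots A_1$.*

*Proof.* The model is the recursion $x_l=\alpha A_lx_{l-1}+\sqrt{1-\alpha^2}\,e_l$, where $x_0$ and the $e_l$ are independent standard normal vectors. This gives both covariance statements, and also $\|\operatorname{cov}(x_l,x_m)\|\le\alpha^{|l-m|}$. Hence $\|P\|\le(1+\alpha)/(1-\alpha)\le2n$. Finally, $J_{ss}\le(1+\alpha^2)/(1-\alpha^2)\le n$. □

**Definition 5** *An* $(n,j)$-channel *for $H$, with* transmission *$\lambda\in(0,1]$, is a $12n^2$-conditioned $\{\Theta_\eta\}$-model with covariance $P_0$ and two disjoint sets $U,V$ of sites, called* ports, *such that:*

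*(a) each site lies in at most four factors, and each port in at most three;*

*(b) $|U|$ and $|V|$ are powers of two, $|U||V|\le2^{3nj}$, and the joint covariance of the ports is at most $I$;*

*(c) each port $s$ has a sign $\sigma_s$, equal to a fixed sign times a fixed entry of $f$ if $s\in U$, or of $g$ if $s\in V$. The unit vectors $\phi=\sigma_U/\sqrt{|U|}$ and $\psi=\sigma_V/\sqrt{|V|}$, extended by zero, satisfy*

$$\psi'P_0\phi=\lambda\,\Phi(f,g)\quad\text{for all }f,g. \tag{7}$$

The channel itself does not depend on $f$ or $g$.

**Proposition 2** *Suppose such a channel exists and $\mathcal L$ contains a form that reduces to (4). There are an absolute constant $c_0>0$ and a constant $C_0=C_0(\mathcal L)$ with the following property. If $\epsilon\le c_0(\lambda\,64^{-j})^3$, then each of the three quantities in Theorem 1 satisfies*

$$F(C_0n^2,\epsilon)\ge c_0\lambda^2M^{1/4}-1. \tag{8}$$

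*Proof.* We convert every model below to an $\mathcal L$-model by Lemma 1. This leaves the means and covariances at the original sites unchanged.

*Absolute weight.* Let $T$ be an $\epsilon$-approximant for the channel, and put $S=D^{-1/2}TD^{-1/2}$. By (b), $|\psi'(S-P_0)\phi|\le\epsilon$. At a port we have $D_{ss}\ge1/(P_0)_{ss}\ge1$, so $\bar S\le\bar T$ entrywise on the ports. Averaging over $\mathcal D$ and using Lemma 2(i) gives

$$\frac\lambda5-\epsilon\le E\,\psi'S\phi\le\frac{\|\bar T\|}{2\sqrt M}.$$

Since $\epsilon\le\lambda/10$, we obtain $\|\bar T\|\ge\lambda\sqrt M/5$.

*Means.* Give the channel the field $h=\phi$. Then $\psi'\mu=\lambda\Phi$ and $\|\mu\|_J\le1$. Condition (b) implies $\|x_V\|\le\|x\|_J$ for every $x$.

Choose $v\in V$ uniformly, run a $q$-query mean algorithm at $v$, and form $|V|\psi_v\hat\mu_v$. This reads at most $q+1$ hidden signs. Its expectation is within $\epsilon$ of $\lambda\Phi$, and its second moment is $E\|\hat\mu_V\|^2\le4$.

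Average $r=\lceil1600/\lambda^2\rceil$ independent copies and divide by $\lambda$. The result estimates $\Phi$ with expected error at most $\epsilon/\lambda+1/20\le1/10$. Lemma 2(ii) gives $r(q+1)\ge M^{1/4}/5$.

*Variances.* Take a binary tree whose root $o$ has two complete subtrees, with leaves indexed by $U$ and by $V$. Place on it the model (6), with variables $y$, where $A_l$ sends a parent to each of its children with coefficient $1/\sqrt2$. This model is pairwise, and $\operatorname{var}(y_o)=1$.

Let $\zeta$ be the covariance of the leaves with $y_o$. Its entries are $\beta_U/\sqrt{|U|}$ on $U$ and $\beta_V/\sqrt{|V|}$ on $V$, where $\beta_U=\alpha^{1+\log_2|U|}/\sqrt2$ and $\beta_V$ is defined likewise. Thus

$$\|\zeta\|\le1,\qquad \delta:=\beta_U\beta_V\lambda\ge\tfrac18\,64^{-j}\lambda.$$

Put $\tau=\delta/100$, and join each port $s$ to its leaf by the factor $\tau(y_s-\sigma_sx_s)^2$. This at most doubles each diagonal entry, so the joined model is $24n^2$-conditioned. Each site lies in at most four factors, and each query reveals at most one hidden sign.

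The new factors act as observations of $y_s-\sigma_sx_s$ with noise variance $1/\tau$. Let $\Gamma$ be the covariance of these differences before the joining. The leaves occupy at most two layers, so $0\preceq\Gamma\preceq3I$. Consequently

$$P_{oo}=1-\zeta'(\tau^{-1}I+\Gamma)^{-1}\zeta=1-\tau\|\zeta\|^2+\tau^2\zeta'\Gamma\zeta-e,\qquad0\le e\le9\tau^3.$$

The channel contributes $(\beta_U\phi+\beta_V\psi)'P_0(\beta_U\phi+\beta_V\psi)$ to $\zeta'\Gamma\zeta$. Replacing $g$ by $-g$ changes only the cross term of this expression. By (7),

$$\big|P_{oo}(f,g)-P_{oo}(f,-g)-4\tau^2\delta\,\Phi(f,g)\big|\le9\tau^3. \tag{9}$$

Run a variance algorithm on both models. Taking medians of a constant number of runs makes both estimates accurate with probability at least $39/40$. Since $P_{oo}\le1$, (9) then determines $\Phi$ within $9/400+5000\epsilon/\delta^3$, which is at most $1/20$ when $c_0$ is small. After clipping to $[-1,1]$, the expected error is at most $1/10$. Lemma 2(ii) gives $q_{\rm var}=\Omega(M^{1/4})$. □

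### 3.3 Cube and Butterfly Channels

The next construction produces the intermediate class. On an $n$-dimensional cube, a coordinate function has zero differences in all directions but one. We can therefore attach an output to each of the $n$ directions while that function is affected by only one of them. This sorts $n$ signals with a loss that does not depend on $n$. The underlying operator is the Rademacher projection of Banach space theory [Pis82].

**Proposition 3** *Let $0<\eta\le1$ and $n=2^b\ge2$. For every $j\ge1$ there is an $(n,j)$-channel with $M=n^j$ and $\lambda\ge(\eta/8)^j$.*

*Proof.* Let $X=\{\pm1\}^{j\times n}$ and $Y=\{1,\ldots,n\}^j$, and put

$$H_{pw}=\chi_w(p)=\prod_{l=1}^jp_{l,w_l}.$$

The columns are distinct characters of $X$, so they are orthogonal. Let $p^{l,i}$ denote $p$ with entry $(l,i)$ negated. For $u\in\mathbb R^X$ define $\partial_{l,i}u(p)=\frac12\big(u(p)-u(p^{l,i})\big)$.

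The sites are grouped into *sheets*. Each sheet is a copy of $X$, so its state is a vector in $\mathbb R^X$. For each word $w$ over $\{1,\ldots,n\}$ of length $0\le|w|\le j$ there is a sheet $u_w$. When $|w|<j$, this sheet is the root of a complete binary tree of sheets of depth $b$, with leaves $v_{w1},\ldots,v_{wn}$. Let $\mathcal E_w$ be the sum of $b\|y-z\|^2$ over adjacent sheets $y,z$ of that tree. Define

$$x'J_0x=\sum_{|w|\le j}\|u_w\|^2+\sum_{|w|<j}\mathcal E_w+\sum_{l=1}^j\sum_{|w|=l}\Big(\|\partial_{l,w_l}v_w\|^2-2\eta\,u_w'\partial_{l,w_l}v_w+\|u_w\|^2\Big). \tag{10}$$

The term in parentheses equals

$$\sum_{p\in X}\Theta_\eta\big(\tfrac12v_w(p),\,-\tfrac12v_w(p^{l,w_l}),\,-u_w(p)\big),$$

so (10) is a $\{\Theta_\eta\}$-model. Let $U$ be the sheet $u_\emptyset$, and let $V$ be the union of the sheets $u_w$ with $w\in Y$. Condition (a) holds by counting factors, and $|U||V|=n^j2^{2nj}\le2^{3nj}$.

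The last sum in (10) is nonnegative. The first sum therefore shows that the covariance of the ports is at most $I$, which completes (b).

By the Cauchy-Schwarz inequality, each of the fewer than $2n$ sheets $y$ in the tree of $u_w$ satisfies $\|y\|^2\le2\|u_w\|^2+2\mathcal E_w$. Hence $\|x\|^2\le4n\,x'J_0x$. The diagonal entries of $J_0$ are at most $3b+2\le3n$, so the model is $12n^2$-conditioned.

It remains to prove (c). The operators $\partial_{l,i}$ are diagonal in the orthonormal basis of characters. So (10) splits into independent scalar models, one for each character, with one variable per sheet. For $w\in Y$ we have

$$\partial_{l,i}\chi_w=\begin{cases}\chi_w,&i=w_l,\\0,&i\ne w_l.\end{cases}$$

In the scalar model of $\chi_w$, each binary tree therefore has exactly one leaf that appears in the last sum of (10). The branches that do not lead to this leaf integrate out with no effect. The remaining $b$ edges of weight $b$ are in series and reduce to one edge of weight one. The component containing $u_\emptyset$ thus reduces to a chain that follows the prefixes of $w$:

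$$y_0^2+\sum_{l=1}^j\big((y_{l-1}-z_l)^2+z_l^2-2\eta z_ly_l+2y_l^2\big).$$

Here $y_0$ and $y_j$ are the coefficients of $\chi_w/\sqrt{|X|}$ in $u_\emptyset$ and $u_w$. The chain is the same for every $w$. Let $\lambda=\operatorname{cov}(y_0,y_j)$, which is at most one by (b).

The corner entry of the inverse of a tridiagonal matrix is the product of its negated superdiagonal entries divided by its determinant. Hadamard's inequality bounds the determinant by the product of the diagonal entries. Hence

$$\lambda\ge\frac{\eta^j}{\frac43\,6^j}\ge(\eta/8)^j.$$

Give site $p$ of $u_\emptyset$ the sign $f_p$, and give site $p$ of $u_w$ the sign $g_w\chi_w(p)$. Then

$$\psi'P_0\phi=\sum_{w\in Y}\frac{g_w}{\sqrt M}\,\lambda\,\frac{\chi_w'f}{|X|}=\lambda\Phi(f,g).\qquad\square$$

When $\eta=1$, a fast Walsh-Hadamard transform can be built directly, as in the clock constructions of [HHL09, MS24].

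**Proposition 4** *Let $\eta=1$. For all $n\ge2$ and $j\ge1$ there is an $(n,j)$-channel with $M=2^{nj}$ and $\lambda\ge4^{-j}$.*

*Proof.* Use (6) with layers $x_0,\ldots,x_{nj}$, each indexed by $\{0,1\}^{nj}$. Let $A_l$ apply the normalized $2\times2$ Hadamard matrix to bit $l$. Each row of $A_l$ has two nonzero entries, so each scalar square in (6) is a $\Theta_1$ factor. Each site lies in at most three factors.

Let $U$ and $V$ be the first and last layers, with signs $f$ and $g$. Their cross-covariance is $\alpha^{nj}H/\sqrt M$, where $H$ is the Walsh-Hadamard matrix. Each layer has covariance $I$, so the joint covariance of the ports is at most $(1+\alpha^{nj})I$. Multiply the form by $1+\alpha^{nj}$, which does not affect its conditioning. Conditions (a) to (c) then hold with $\lambda=\alpha^{nj}/(1+\alpha^{nj})$.

To obtain the stated constant, carry out this construction with $\alpha$ replaced by $1-1/(2n)$. Lemma 3, applied with $2n$, shows that the model is $8n^2$-conditioned. Now $\alpha^{nj}\ge2^{-j}$, so $\lambda\ge2^{-j-1}\ge4^{-j}$. □

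*Proof of the lower bounds in Theorem 1.* Take $\eta$ from Proposition 1, with $\eta=1$ for type III. Let $n$ be the largest power of two with $C_0n^2\le\kappa$, and let

$$j=\Big\lfloor\frac{\log(1/\epsilon)}{6\log(512/\eta)}\Big\rfloor.$$

Both channels have $\lambda\ge(\eta/8)^j$, so $(\lambda64^{-j})^3\ge\sqrt\epsilon$. For small $\epsilon$ we have $j\ge1$, and Proposition 2 applies.

For type II, Proposition 3 gives $F\ge c_0(\eta^2n^{1/4}/64)^j-1$, which is at least $n^{j/8}$ once $n$ is large. For type III, Proposition 4 gives $F\ge c_0(2^{n/4}/16)^j-1$, which is at least $2^{nj/8}$ once $n$ is large. Since $n=\Theta(\sqrt\kappa)$ and $j=\Theta(\log(1/\epsilon))$, these are the stated bounds. □

## 4 Estimation of GMRFs by Random Walks

This section proves the upper bounds. Each algorithm averages weights along random walks that start at the requested site. We normalize the model so that $D=I$ and drop the tildes. The normalization is local, since a query at $s$ determines $D_{ss}$.

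### 4.1 Sampling Walk-Sums

The following definition and composition rules are a version of those in [Sta14].

**Definition 6** *A* sampler *for a matrix $T$, with* weight *$B$ and* length *$L$, is a randomized procedure that starts at a site $s$, makes $O(L)$ queries, and returns a site $t$ and a number $\omega$. For all sites $s,u$ it must satisfy*

$$E_s[\omega\,1_{t=u}]=T_{su},\qquad\sum_{s}E_s[\omega^2\,1_{t=u}]\le B^2. \tag{11}$$

**Lemma 4** *(i) Samplers for $T_i$ with weights $B_i$ yield a sampler for $T_1T_2$ with weight $B_1B_2$, and one for $\sum_i\theta_iT_i$ with weight $\sum_i|\theta_i|B_i$. Lengths add in the first case, and the largest length suffices in the second.*

*(ii) Suppose an $\epsilon/2$-approximant $T$ has a sampler with weight $B\ge1$ and length $L$. Then $\|\bar T\|\le B$, and both tasks of Definition 2 can be solved with $O(k^2B^2L/\epsilon^2)$ queries.*

*Proof.* For a product, run the samplers in succession and multiply their numbers. The matrices of second moments multiply, and the largest column sum is submultiplicative. For a linear combination, choose $i$ with probability $\pi_i$ proportional to $|\theta_i|B_i$, and multiply the returned number by $\theta_i/\pi_i$.

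For (ii), condition (11) gives $\sum_sE_s[\omega^2h_t^2]\le B^2\|h\|^2$ for every $h$. Jensen's inequality then gives $\|\bar T\|\le B$.

Take $r=\lceil12k^2B^2/\epsilon^2\rceil$ independent runs from $s$. The average of $\omega1_{t=s}$ has mean $T_{ss}$ and variance at most $B^2/r$. Since $P_{ss}\ge1$, Chebyshev's inequality proves the variance guarantee.

Let $\hat\mu_s$ be the average of $\omega h_t$. Using $J\preceq kI$ twice,

$$E\|\hat\mu-Th\|_J^2\le kB^2\|h\|^2/r\le k^2B^2\|\mu\|_J^2/r.$$

Also $E\hat\mu=Th$ and $\|Th-\mu\|_J\le\frac\epsilon2\|\mu\|_J$. These prove the mean guarantee. □

Call a pairwise form *local* if it has a decomposition into squares for which the squares involving a site can be computed from the factors at that site.

**Lemma 5** *Let $W$ be a local pairwise form with $J\preceq W\preceq KJ$. Let $0<\delta\le1/2$ and $L=\lceil2K\kappa\log(1/\delta)\rceil$. There is a matrix $Z$ with $(1-\delta)W^{-1}\preceq Z\preceq W^{-1}$ that has a sampler of weight $L$ and length $L$.*

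*Proof.* Put $A=W/(2K)=\sum_eb_eb_e'$, where each $b_e$ has at most two nonzero entries. Then $A_{ss}\le1/2$ and

$$\frac1{2K\kappa}I\preceq A\preceq2\operatorname{diag}(A)\preceq I.$$

We sample $I-A$ as follows. From $s$, choose $e$ with probability $b_{es}^2$. Move to the other site $t$ of $e$ with $\omega=-b_{et}/b_{es}$, or return $\omega=0$ if $e$ has no other site. With the remaining probability $1-A_{ss}$, stay at $s$ with $\omega=1$.

The expectation is $I-A$. The column sum of second moments at $t$ is at most $\sum_eb_{et}^2+1-A_{tt}=1$, so the weight is one. Now take

$$Z=\frac1{2K}\sum_{l<L}(I-A)^l=\big(I-(I-A)^L\big)W^{-1}$$

and apply Lemma 4(i). □

### 4.2 Extrapolation of Divergent Walk-Sums

Every information matrix is a difference $W^+-W^-$ of two pairwise forms. The model $J+tW^-$ is then pairwise for every $t\ge1$, and we wish to reach $t=0$. Extrapolation from a region free of sign problems is an old device in physics (see, for instance, [dFP02]). Here its cost depends only on the size of $W^-$ relative to $J$, and not on the size or conditioning of the model.

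**Proposition 5** *Let $J=W^+-W^-$, where $W^\pm$ are pairwise and $W^-\preceq KJ$ with $K\ge1$. Let $0<\epsilon\le1/2$, $m=\lceil\sqrt K\log(2/\epsilon)\rceil$ and $t_i=1+i/m$. There are coefficients $\theta_i$, depending only on $K$ and $m$, such that*

$$(1-\epsilon)P\preceq\sum_{i=1}^m\theta_i\,(J+t_iW^-)^{-1}\preceq(1+\epsilon)P,\qquad\sum_{i=1}^m|\theta_i|\le32^m. \tag{12}$$

*Proof.* The eigenvalues of $J^{-1/2}W^-J^{-1/2}$ lie in $[0,K]$. It suffices to make $\sum_i\theta_i/(1+t_i\xi)$ differ from one by at most $\epsilon$ for $\xi\in[0,K]$.

Put $a=1/(1+2K)$, and take the Chebyshev nodes of $[a,1]$,

$$\nu_i=a+(1-a)\cos^2\frac{(2i-1)\pi}{4m},\qquad i=1,\ldots,m.$$

The standard Chebyshev estimate gives, for $\nu\in[a,1]$,

$$\Big|\prod_i(1-\nu/\nu_i)\Big|\le2\Big(\frac{1-\sqrt a}{1+\sqrt a}\Big)^m\le2e^{-m/\sqrt K}\le\epsilon. \tag{13}$$

The product of the squared cosines is $2^{1-2m}$, so $\prod_i\nu_i^{-1}\le4^m$.

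Define $z_i\ge0$ by $1+2z_i=1/\nu_i$, and put

$$r(\xi)=\prod_{i=1}^m\frac{t_i(\xi-z_i)}{1+t_i\xi}.$$

For $\xi\ge0$ the function $t/(1+t\xi)$ increases with $t$, so replacing every $t_i$ by $2$ can only increase $|r(\xi)|$. That replacement produces the product in (13) with $\nu=1/(1+2\xi)$. Hence $|r|\le\epsilon$ on $[0,K]$.

Since $r(\infty)=1$, partial fractions give $1-r(\xi)=\sum_i\theta_i/(1+t_i\xi)$, where

$$\theta_i=\prod_{l=1}^m(1+t_iz_l)\prod_{l\ne i}\frac{t_l}{t_l-t_i}.$$

The first product is at most $\prod_l\nu_l^{-1}\le4^m$. For the second,

$$\sum_{i=1}^m\prod_{l\ne i}\frac{m+l}{|l-i|}=\sum_{i=1}^m\frac{(2m)!}{m!\,(m+i)\,(i-1)!\,(m-i)!}\le\binom{2m}m2^{m-1}\le8^m.\qquad\square$$

**Corollary 5.1** *Suppose in addition that $W^\pm$ are local and that the model is $\kappa$-conditioned. Then both tasks of Definition 2 can be solved with at most $k^2\kappa^3\epsilon^{-C\sqrt K}$ queries, where $C$ is an absolute constant. The same number bounds $\|\bar T\|$ for some $\epsilon$-approximant $T$.*

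*Proof.* Apply Proposition 5 with accuracy $\epsilon/4$. Each $J_i=W^++(t_i-1)W^-$ is local and pairwise, and $J\preceq J_i\preceq3KJ$. Replace $J_i^{-1}$ by the matrix of Lemma 5 with $\delta=32^{-m}\epsilon/4$. Since $J_i^{-1}\preceq P$, the resulting combination is an $\epsilon/2$-approximant. It has a sampler of length $L=O(K\kappa m)$ and weight $32^mL$. Lemma 4(ii) gives the claim, because $K$, $m$ and $1/\epsilon$ are all at most $e^{O(m)}$. □

*Proof of the upper bounds in Theorem 1(i) and (iii).* For any positive semidefinite form $Q$ in at most $k$ variables, $Q+k\operatorname{diag}(Q)$ is pairwise. Indeed, it is the sum of the $2\times2$ principal submatrices of $Q$ and a nonnegative diagonal. Every model therefore has the local splitting $W^-=kD$, with $K=k\kappa$. Corollary 5.1 gives (iii).

For (i), consider a block $Q$ of a type I form. If $Q\succ0$, put $Q^-=k\operatorname{diag}(Q)$. Otherwise its null space is spanned by a vector $v$ with no zero entry, and $Qv=0$ gives

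$$Q(x)=\sum_{i<l}(-Q_{il}v_iv_l)\Big(\frac{x_i}{v_i}-\frac{x_l}{v_l}\Big)^2.$$

In this case let $Q^-$ be minus the sum of the terms with negative coefficients.

In both cases $Q^-$ and $Q+Q^-$ are pairwise, and $Q^-$ vanishes on the null space of $Q$. Thus $Q^-\preceq KQ$ for a constant $K$, and one constant serves the whole finite library. These properties are preserved by gains and by summation over factors. Corollary 5.1 therefore applies with $K$ depending only on $\mathcal L$. □

The lower bound for the library $\{\Theta_1\}$, where $K=3\kappa$, shows that the order $\sqrt K$ of the exponent in Corollary 5.1 cannot be improved.

### 4.3 Preconditioning

*Proof of the upper bound in Theorem 1(ii).* For each $Q\in\mathcal L$, sum the squares of the equations in at most two variables that define its null space. This pairwise form has the same null space as $Q$, so a multiple $W_Q$ of it satisfies $Q\preceq W_Q\preceq KQ$. Summing over factors, as in [BHV08], gives a local pairwise form with $J\preceq W\preceq KJ$. The constant $K$ depends only on $\mathcal L$.

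Lemma 5 with $\delta=1/2$ gives a matrix $Z$ with $P/(2K)\preceq Z\preceq P$. Its sampler has weight and length $O(\kappa)$. Put

$$T=\sum_{i<m}(I-ZJ)^iZ,\qquad m=\lceil2K\log(2/\epsilon)\rceil.$$

Then $J^{1/2}TJ^{1/2}=I-(I-J^{1/2}ZJ^{1/2})^m$, so $T$ is an $\epsilon/2$-approximant.

It remains to sample $J$. From $s$, choose factor $a$ with probability $(J_a)_{ss}$, and choose $t$ uniformly among its $k_a\le k$ sites. Return $\omega=k_a(J_a)_{st}/(J_a)_{ss}$. Since $(J_a)_{st}^2\le(J_a)_{ss}(J_a)_{tt}$, this sampler has weight $k$.

By Lemma 4(i), $T$ has a sampler of weight $\kappa^{O(m)}$ and length $O(m\kappa)$. Lemma 4(ii) gives the bound $\kappa^{O(\log(1/\epsilon))}=\epsilon^{-O(\log\kappa)}$. This completes the proof of Theorem 1. □

## 5 Conclusion

For finite libraries of factors on scalar sites, this note has identified exactly when local inference has fully polynomial query cost. The condition is that each block of each factor is either nonsingular or has a single null direction involving all of its variables. Such models need not be walk-summable. Their covariances are nevertheless approximated by short signed combinations of pairwise covariances, so the Markov chain simulation suggested in [Joh02] extends to them. For the other two types, random walks are optimal among all local algorithms up to the constant in the exponent.

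The theorem concerns worst-case graphs and gains, with bounds uniform in the number of sites. On a lattice of fixed dimension, for example, neighborhoods grow polynomially and the lower bounds do not apply. The upper bounds also use the factors themselves, and not only the entries of $J$.

Three questions remain open here. The first is the classification when only the entries of $J$ can be queried. The second concerns vector-valued sites whose coordinates must be wired and rescaled together. The upper bounds apply coordinate by coordinate, but the lower-bound constructions may not be available. The third is the exact exponent of $1/\epsilon$ for a given library of type I.
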